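# Clustering in Cyclic Knowledge Bases: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering evaluates a Bayes network with tables exponential in the cluster size $k$. A model with causal cycles can be viewed as a random system of constraints, which may have many solutions or none. Straightforward clustering needs doubly exponential tables to find the probability that a solution exists. We determine when this can be avoided, for every finite constraint language on a finite domain that includes equality and constants. If the language is preserved by a weak near-unanimity operation, exact inference on an input of size $N$ takes $2^{\mathrm{poly}(k)}N$ arithmetic operations. Otherwise, exact messages across $k$ variables need $2^{2^k}-1$ bits. No complexity assumption is used, yet the dividing line is that of the dichotomy theorem for constraint satisfaction. The main step, which relies on a structure theorem of Zhuk, is a protocol that decides with $\mathrm{poly}(k)$ bits whether two $k$-ary relations preserved by such an operation intersect. For Horn rules we find the optimal size of linear tables exactly, and obtain $k^{O(k)}N$ algorithms for cyclic Bayesian knowledge bases with bounded domains and for counting stable models of normal programs.

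## 1 INTRODUCTION

Clustering [2] is the standard method for exact reasoning in Bayes networks. Variables are grouped into a tree of clusters, and each part of the tree is summarized by a table with one entry for each assignment to its boundary. The method works because the required quantity is a sum of products of local factors.

Bayesian knowledge bases (BKBs) allow causal cycles. Shimony, Domshlak and Santos [1] extend the cost-sharing heuristic to them by treating a circular definition as a system of equations. They rely on search, in part because they see no way to apply clustering, and they point to other cyclic models that need reasoning algorithms. We ask which cyclic models admit clustering, and at what price.

The obstacle is that a circular system may have several solutions, and summing local products counts them all. One remedy is to summarize a part of the model by a distribution over *sets* of boundary assignments, as in the propagation of belief functions [3, 4]. The tables are then doubly exponential in the cluster size $k$. Doubly exponential bounds also appear in algorithms for counting stable models [5] and for cyclic probabilistic circuits [6], although the existence of a stable model of a normal program can be decided with $k^{O(k)}$ states [7]. For projected counting on unrestricted formulas, a conditional doubly exponential lower bound is given in [8].

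Here we classify all finite constraint languages with equality and constants. Either tables of size $2^{\mathrm{poly}(k)}$ suffice, and can be computed within the same bound, or doubly exponential messages are unavoidable. The first case consists of exactly the languages for which Bulatov [9] and Zhuk [10] showed that satisfiability is polynomial. Their dividing line therefore has an unconditional meaning in terms of information.

The upper bound cannot be obtained by counting the sets that may arise at a boundary. Only special languages have few such sets [12], and Horn rules already have doubly exponentially many. Instead, we keep table entries only where a Möbius function is nonzero. Lovász and Saks [13] showed that the number of these entries is the rank of an intersection matrix, and rank has been used to compress dynamic programs before [14]. The main problem is to bound this rank for every language on the tractable side, which we do by giving a short communication protocol. A second problem is to find the entries without listing all the sets.

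Section 2 gives an example, the definitions and the main theorem. Section 3 reviews the Möbius representation, and Section 4 bounds its size. Section 5 presents the algorithm and Section 6 the lower bounds. Section 7 applies the results to BKBs and logic programs.

## 2 RANDOM SYSTEMS OF CONSTRAINTS

Consider two alarms $x_1,x_2$. Each may be set off by an outside cause, and each may be wired to set off the other. Causes and wires are present at random. With both wires and no cause, the rules are $x_1\to x_2$ and $x_2\to x_1$. These have two solutions, and in one of them the alarms merely explain each other.

Summing over solutions would count this situation twice. The intended meaning is captured by existence: alarm 2 stays silent exactly when the rules, together with $x_2=0$, *have* a solution.

### 2.1 DEFINING SYSTEMS

Fix a finite set $A$ with $|A|\ge2$ and an integer $d\ge2$. We write $[P]$ for the truth value, 0 or 1, of a statement $P$.

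**Definition 1** *A* system *consists of random variables with at most $d$ values each, state variables with values in $A$, real factors $\phi_i$ on the random variables, and constraints. Each constraint has a scope of state variables and a set of random variables called its guards. The values of the guards either select a relation on the scope or switch the constraint off. The* value *of the system is*

$$Z=\sum_y\ \prod_i\phi_i(y)\cdot[\text{the relations selected by }y\text{ have a common solution}],$$

*where $y$ ranges over the assignments to the random variables.*

If the factors form a Bayes network, $Z$ is the probability that a solution exists.

A *language* $\Gamma$ is a finite set of relations on $A$ that contains equality and all singletons $\{a\}$. The singletons allow evidence to be entered. In a $\Gamma$-*system*, every selected relation belongs to $\Gamma$.

An operation on $A$ *preserves* a relation if applying it coordinatewise to tuples of the relation always gives a tuple of the relation. It is *idempotent* if it preserves all singletons.

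**Definition 2** *A* weak near-unanimity *(WNU) operation is an idempotent operation $w$ of arity $m\ge3$ satisfying*

$$w(y,x,\dots,x)=w(x,y,x,\dots,x)=\dots=w(x,\dots,x,y).$$

For example, conjunction preserves Horn clauses, majority preserves clauses with two literals, and $x+y+z$ preserves linear equations modulo 2. On a finite scale of costs, the maximum preserves every inequality $c(v)\le f(c)$ with $f$ nondecreasing. The inequalities of the linear program in [1] have this form.

### 2.2 CLUSTERS AND MESSAGES

A *clustering*, or tree decomposition, is a tree whose nodes are sets of variables. The variables of each factor or constraint, guards included, must lie in one cluster. The clusters containing any given variable must form a subtree. We let $N$ be the size of a system together with its clustering.

A *fragment* is a system with a list of distinguished state variables, its *boundary*. The system $\Phi\oplus\Phi'$ is obtained from two otherwise disjoint fragments by identifying their boundaries.

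**Definition 3** *A* scheme *assigns a message to every fragment $\Phi$, so that $Z(\Phi\oplus\Phi')$ is determined by this message and by $\Phi'$. The scheme is* linear of length $r$ *if messages are vectors in $\mathbb R^r$ and, for each $\Phi'$, the value is a linear function of the message.*

We can now state the main result. Implied constants depend only on $d$ and on the fixed language or operations.

**Theorem 1** *Let $\Gamma$ be a language on $A$.*

*(a) If some WNU operation preserves all relations of $\Gamma$, then the value of a $\Gamma$-system, given with clusters of size at most $k$, can be computed in $2^{O(k^{2|A|})}N$ arithmetic operations. Boundaries of size $k$ have a linear scheme of length $2^{O(k^{2|A|})}$.*

*(b) Otherwise, every linear scheme for boundaries of size $k$ has length at least $2^{2^k}-1$, and every scheme, linear or not, needs at least that many bits. This holds even for fragments that have a clustering whose clusters all contain the boundary and have size $k+O(1)$.*

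## 3 COMMONALITIES AND ESSENTIAL SETS

We review the representation of messages, which combines Shafer's commonality numbers [3] with the factorization used in [13].

Fix finitely many idempotent operations on $A$. For a set $K$ of variables, call $R\subseteq A^K$ *closed* if these operations preserve it. The empty set and the singletons are closed. Closedness is kept under intersection, projection, and extension by unconstrained variables. Write $\langle X\rangle$ for the least closed set containing $X$.

Define $\mu$ on closed sets recursively by

$$\sum_{S\subseteq R,\ S\text{ closed}}\mu(S)=[R=\emptyset].\tag{1}$$

A nonempty closed set $S$ is *essential* if $\mu(S)\ne0$. Let $\mathcal E_K$ be the family of essential sets, and let $r(k)$ be its size when $|K|=k$. Applying (1) to an intersection gives

$$[R\cap R'\ne\emptyset]=-\sum_{S\in\mathcal E_K}\mu(S)\,[S\subseteq R]\,[S\subseteq R'].\tag{2}$$

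**Lemma 1** *The matrix $[R\cap R'\ne\emptyset]$, indexed by closed subsets of $A^k$, has rank $r(k)$. Its submatrix on the essential sets is nonsingular.*

Proof: Equation (2) bounds the rank by $r(k)$. If the essential sets are ordered by size, their containment matrix is triangular with unit diagonal. Thus (2) expresses the submatrix as a product of three nonsingular matrices. $\square$

Extending sets by a variable does not change which pairs intersect, so $r$ is nondecreasing.

Let $M$ be a formal combination of closed sets, with real coefficients $M_R$. Its *table* consists of the commonalities

$$\widehat M(S)=\sum_{R\supseteq S}M_R,\qquad S\in\mathcal E_K.$$

A fragment $\Phi$ with closed relations defines a combination $M_\Phi$. Each assignment $y$ contributes its weight to the set of boundary assignments that extend to a solution. By (2),

$$Z(\Phi\oplus\Phi')=-\sum_{S\in\mathcal E_K}\mu(S)\,\widehat M_\Phi(S)\,\widehat M_{\Phi'}(S).\tag{3}$$

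Hence tables form a linear scheme of length $r(k)$.

## 4 THE NUMBER OF ESSENTIAL SETS

From any WNU operation on a finite set one can compose a *special* one, which also satisfies $w(x,\dots,x,w(x,\dots,x,y))=w(x,\dots,x,y)$ [15]. In this section, $w$ is a special WNU operation of arity $m$, and "closed" means preserved by $w$.

**Theorem 2** *Two players who hold closed sets $R_1,R_2\subseteq A^k$, one each, can decide deterministically whether the sets intersect by exchanging $O(k^{2|A|})$ bits. Consequently $r(k)\le2^{O(k^{2|A|})}$.*

The players first make their sets consistent with each other. A theorem of Zhuk then shows that any remaining conflict is explained by constraints of a restricted kind. We show that a small sample of $R_1$ reveals all constraints of that kind which $R_1$ satisfies.

### 4.1 CRUCIAL INSTANCES

We borrow terminology from [10, 11]. Each variable $j$ has a nonempty closed domain $D_j\subseteq A$. A *constraint* with scope $J$ now means a closed set $\rho\subseteq D_J=\prod_{j\in J}D_j$. It is *subdirect* if it projects onto every $D_j$ with $j\in J$. A variable of $\rho$ is *dummy* if membership in $\rho$ does not depend on it. A constraint is *weaker* than $\rho$ if its scope lies in $J$ and it is implied by $\rho$ without implying $\rho$.

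An *instance* is a set of constraints, and its variables are those in their scopes. A *path* is a sequence $j_0,\rho_1,j_1,\dots,\rho_l,j_l$ with $j_{i-1},j_i$ in the scope of $\rho_i$. It *connects* $a_0$ to $a_l$ if there are values $a_i$ such that each $(a_{i-1},a_i)$ lies in the projection of $\rho_i$ on $(j_{i-1},j_i)$. An instance is:

- *cycle-consistent* if its constraints are subdirect and every path from a variable $j$ to itself connects each $a\in D_j$ to $a$;
- *linked* if, for every variable $j$ and all $a,b\in D_j$, some path from $j$ to itself connects $a$ to $b$;
- *fragmented* if its variables split into two nonempty parts with every scope inside one part;
- *irreducible* if every instance made of projections of its constraints is fragmented, is linked, or has a subdirect solution set;
- *crucial* if it has no solution, no constraint has a dummy variable, and replacing any one constraint by all weaker constraints creates a solution.

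A constraint $\rho$ has the *parallelogram property* if, for every split of its scope into two parts, $(u,v),(u,v'),(u',v)\in\rho$ implies $(u',v')\in\rho$.

**Theorem 3 (Zhuk)** *Every constraint of a crucial, cycle-consistent, irreducible instance has the parallelogram property.*

This result comes from Zhuk's proof of the dichotomy theorem [10]. As stated, it is the parallelogram conclusion of the main inductive theorem of [11], applied with the domains unreduced.

### 4.2 SMALL SAMPLES

**Definition 4** *A subdirect constraint $\rho\subseteq D_J$ without dummy variables is* critical *if some $\alpha\in D_J\setminus\rho$ lies in every closed subset of $D_J$ that strictly contains $\rho$. A* CP constraint *is a critical constraint with the parallelogram property.*

The constraints in Theorem 3 are CP constraints. Indeed, the solution created by weakening $\rho$ must violate $\rho$, and it provides $\alpha$.

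A finite *quasigroup* is a nonempty finite set with a binary operation that is injective in each argument. The next lemma uses the minimal set and twin polynomial arguments of tame congruence theory [16]. Related descriptions of critical relations appear in [17, 18].

**Lemma 2** *Let $\rho$ be a CP constraint on $J=\{1,\dots,n\}$ with $n\ge3$, and let $\beta\in D_J\setminus\rho$. There are quasigroups $Q_j$ on subsets of $A$, a subquasigroup $G$ of $\prod_jQ_j$, and maps $q_j:A\to Q_j$ with the following property. The coordinatewise map $q$ has $q(\beta)\notin G$, whereas $q(\gamma)\in G$ for all $\gamma\in\rho$ with $\gamma_1=\beta_1$.*

Proof: A *polynomial* is an operation on $D_J$ composed from $w$, variables, and constants belonging to $\rho$. Every polynomial $f$ preserves $\rho$ and acts coordinatewise, through components $f_j$.

Let $\alpha$ be as in Definition 4. If $\delta\in D_J\setminus\rho$, then $\alpha\in\langle\rho\cup\{\delta\}\rangle$, so some unary polynomial sends $\delta$ to $\alpha$. Also, freeing coordinate $j$ strictly enlarges $\rho$, because $j$ is not dummy. So there is a tuple $\alpha^j\in\rho$ that differs from $\alpha$ only at $j$.

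For $c,c'\in D_j$, write $c\sim_jc'$ if two tuples of $\rho$ that agree outside $j$ have these values at $j$. By the parallelogram property, $c$ can then be replaced by $c'$ at position $j$ in any tuple of $\rho$. Together with subdirectness, this makes $\sim_j$ an equivalence relation.

Call a unary polynomial $f$ *active* if $f(\alpha)\notin\rho$. The tuple $f(\alpha^j)$ is in $\rho$ and agrees with $f(\alpha)$ outside $j$. Therefore, for each $j$,

$$f\text{ is active}\iff f_j(\alpha_j)\not\sim_j f_j(\alpha^j_j).\tag{4}$$

In particular, any single component of $f$ determines whether $f$ is active.

Among the unary polynomials that fix $\alpha$, choose one, $e$, with the smallest image $U=\prod_jU_j$. If $f$ is active, choose a polynomial $p$ with $p(f(\alpha))=\alpha$. Then $p\circ f\circ e$ fixes $\alpha$ and has at most $|f(U)|$ values. By minimality, $|f(U)|=|U|$. Thus

$$f\text{ is active}\implies\text{every }f_j\text{ is injective on }U_j.\tag{5}$$

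Put $W(x_1,\dots,x_m)=e(w(x_1,\dots,x_m))$, $a=\alpha_1$ and $a'=\alpha^1_1$. Let $c_l=W_1(a',\dots,a',a,\dots,a)$, with $l$ copies of $a'$. Since $e$ is active, $c_0=e_1(a)\not\sim_1e_1(a')=c_m$. Hence $c_{l-1}\not\sim_1c_l$ for some $l$. By (4), the polynomial

$$x\mapsto W(\alpha^1,\dots,\alpha^1,x,\alpha^3,\dots,\alpha^3),$$

with $x$ in position $l$, is active.

Now replace every $\alpha^1$ in this polynomial by $\alpha^3$. The second component is unchanged, so the new polynomial is active too. Its first component is

$$u(x)=e_1(w(a,\dots,a,x,a,\dots,a)),$$

which by the WNU identities does not depend on the position of $x$. We conclude that every unary polynomial with first component $u$ is active.

Define

$$x*y=W(x,y,\alpha^3,\dots,\alpha^3),\qquad G=\{\gamma\in\rho\cap U:\gamma_1=a\}.$$

The set $G$ is preserved by $*$ and contains $e(\alpha^2)$ and $e(\alpha^3)$. For $\gamma\in G$, both $x\mapsto x*\gamma$ and $x\mapsto\gamma*x$ have first component $u$. By (5), the projection $Q_j$ of $G$ on coordinate $j$ is therefore a quasigroup under the $j$th component of $*$. It contains $\alpha_j$, since at least one of $e(\alpha^2),e(\alpha^3)$ agrees with $\alpha$ at $j$.

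Finally, choose a polynomial $p$ with $p(\beta)=\alpha$, and let $q=e\circ p$. Then $q(\beta)=\alpha\notin G$. If $\gamma\in\rho$ and $\gamma_1=\beta_1$, then $q(\gamma)\in G$. Wherever $q_j$ is undefined or takes a value outside $Q_j$, give it an arbitrary value in $Q_j$. This changes none of these images. $\square$

We now embed all these quasigroups in a single one. The idea of compressing a relation through such an embedding comes from work on Mal'tsev constraints [19, 20].

**Lemma 3** *Every $R\subseteq D_1\times\dots\times D_k$ has a subset $X$ of size $O(k^2)$ such that each CP constraint satisfied by all tuples of $X$ is satisfied by all tuples of $R$.*

Proof: Consider all pairs $(Q,q)$, where $Q$ is a quasigroup on a subset of $A$ and $q:A\to Q$ is a map. Let $F$ be the product of their quasigroups, one factor for each pair. Let $\iota:A\to F$ have the maps $q$ as its components, and apply $\iota$ to tuples coordinatewise. The size of $F$ depends only on $|A|$.

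Suppose $H$ is a subquasigroup of $F^k$ and $z\notin H$. Right multiplication by an element of $H$ permutes both $F^k$ and $H$. So $z*H$ is disjoint from $H$, and it has size $|H|$. Adding a new generator thus at least doubles a subquasigroup. Consequently, every subset of $F^k$ lies in the subquasigroup generated by at most $1+k\log_2|F|$ of its members.

For each $i\le k$ and $b\in D_i$, put into $X$ at most that many tuples of $R^{i,b}=\{\gamma\in R:\gamma_i=b\}$, chosen so that their images generate a set containing $\iota(R^{i,b})$. Add $O(k^2)$ further tuples, so that $X$ and $R$ have the same projections on one or two coordinates. This settles constraints with at most two variables.

Let $\rho$ be a CP constraint with a larger scope, which we number $\{1,\dots,n\}$. Suppose that $X$ satisfies $\rho$ and that $\beta\in R$ does not. Apply Lemma 2 to the restriction of $\beta$. Selecting the factor $(Q_j,q_j)$ at each coordinate $j\le n$ gives a homomorphism $F^k\to\prod_jQ_j$. The preimage of $G$ is preserved by multiplication and contains $\iota(X\cap R^{1,\beta_1})$. It therefore contains $\iota(\beta)$, which contradicts $q(\beta)\notin G$. $\square$

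### 4.3 THE PROTOCOL

Proof of Theorem 2: The protocol is recursive. At level $s$, there are at most $k$ coordinates, and each is confined to a set of at most $s$ values known to both players. At level 1, the players simply announce whether their sets are empty. At level $s>1$, they proceed as follows.

1. Both announce their projections on all sets of one or two coordinates. If either set is empty, the answer is no. If the announcements differ, each player deletes the tuples that violate the other's projections, and the step is repeated.

2. Let $D_i$ be the common projection on $i$. Let $P_{ij}(a)$ be the common set of values at $j$ among tuples with value $a$ at $i$. For every $i$ with $|D_i|>1$, put
$$J_i=\{j:\ P_{ij}(a)\ne D_j\text{ for all }a\in D_i\}.$$
Note that $i\in J_i$. For each $a\in D_i$, test at level $s-1$ whether the projections of $R_1^{i,a}$ and $R_2^{i,a}$ on $J_i$ intersect. This determines
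$$B_i=\mathrm{pr}_i\big(\mathrm{pr}_{J_i}R_1\cap\mathrm{pr}_{J_i}R_2\big).$$
If some $B_i\ne D_i$, both players delete the tuples whose value at $i$ is outside $B_i$, and return to step 1.

3. The first player sends a sample $X\subseteq R_1$ as in Lemma 3. The second answers yes if some tuple of $R_2$ satisfies every CP constraint, over the domains $D_j$, that $X$ satisfies. Otherwise the answer is no.

Every deletion is an intersection with a closed set and leaves $R_1\cap R_2$ unchanged. The recursive calls are legal: their inputs are closed, and coordinate $j$ is confined to $P_{ij}(a)\subsetneq D_j$.

It remains to justify step 3. If the sets intersect, Lemma 3 shows that the answer is yes. Suppose that they are disjoint. Call a constraint over the domains $D_j$ *valid* if all of $R_1$ satisfies it or all of $R_2$ does. Projections of valid constraints are valid, and so are weaker constraints.

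*Every instance of valid constraints is cycle-consistent.* Valid constraints are subdirect. By step 1, any two entries of a tuple $\gamma\in R_1$ lie in the corresponding projection of any valid constraint containing those variables. Thus a tuple $\gamma\in R_1$ with $\gamma_j=a$ supplies values connecting $a$ to itself along every path from $j$ to $j$.

*Every such instance is irreducible.* Consider an instance of valid constraints, on variables $J$, that is neither fragmented nor linked. We must show that its solution set is subdirect. Form a graph on the pairs $(j,a)$ with $j\in J$ and $a\in D_j$. Join two pairs if they occur together in a tuple of some constraint.

As the instance is not fragmented, for every $\gamma\in R_1$ the pairs $(j,\gamma_j)$, $j\in J$, lie in one component. If a component contained all values of one variable, it would therefore contain all values of all variables, and the instance would be linked. So no component contains a whole domain, and in particular $|D_i|>1$ for all $i\in J$.

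For $i,j\in J$, the values $P_{ij}(a)$ lie in the component of $(i,a)$, so $P_{ij}(a)\ne D_j$. Hence $J\subseteq J_i$. Since $B_i=D_i$, every $a\in D_i$ occurs at $i$ in a tuple of $\mathrm{pr}_{J_i}R_1\cap\mathrm{pr}_{J_i}R_2$. This tuple satisfies all valid constraints within $J$, which proves subdirectness.

*Some such instance is crucial.* The family of all valid constraints without dummy variables has no solution, since it expresses both $R_1$ and $R_2$. Choose a minimal unsatisfiable subfamily that contains, along with each member, all weaker constraints without dummy variables. Let $\Theta$ consist of those members that are not weaker than another member. It is equivalent to the subfamily. Replacing $\rho\in\Theta$ by all weaker constraints is equivalent to removing $\rho$ from the subfamily, which by minimality creates a solution. Thus $\Theta$ is crucial.

By Theorem 3, $\Theta$ consists of CP constraints. Each is satisfied by $X$ or by $R_2$. A tuple accepted in step 3 would therefore solve $\Theta$. There is no such tuple, so the answer is no, as required.

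Let $c(s)$ bound the number of bits used at level $s$. Each repetition of step 1 follows the shrinking of an announced projection. So this step runs $O(k^2)$ times, at $O(k^2)$ bits each. Each return from step 2 shrinks a domain, so that step runs $O(k)$ times, with $O(k)$ recursive calls each. Step 3 costs $O(k^3)$ bits. Hence

$$c(1)=2,\qquad c(s)\le O(k^2)\,c(s-1)+O(k^4),$$

and $c(|A|)=O(k^{2|A|})$. The accepting transcripts partition the ones of the intersection matrix into at most $2^{c(|A|)}$ rectangles, each of rank one. Lemma 1 gives the bound on $r(k)$. $\square$

## 5 IMPLEMENTATION DETAILS

We return to an arbitrary finite set of idempotent operations, and show that the tables can be computed about as efficiently as they can be stored.

**Theorem 4** *The value of a system with closed relations, given with clusters of size at most $k$, can be computed in $2^{O(k)}r(k)^2N$ arithmetic operations.*

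Proof: We first list the essential sets, for each number of variables up to $k$. Let $S$ be essential and let $a\in S$. Weisner's theorem [21], applied to the lattice of closed subsets of $S$, states that

$$\sum_{T\text{ closed}:\ \langle T\cup\{a\}\rangle=S}\mu(T)=0.$$

The term $T=S$ is nonzero, so another term is nonzero as well. Thus $S=\langle T\cup\{a\}\rangle$ for some smaller $T$ that is essential or empty.

Start from $\emptyset$, generate these one-point extensions, and process the candidates in order of size. For each candidate, compute $\mu$ from (1), using the smaller sets already found. Extend it further only if $\mu\ne0$. There are at most $(r(k)+1)|A|^k$ candidates, and a closure takes $2^{O(k)}$ steps. The total cost is $2^{O(k)}r(k)^2$.

Next we need three operations on tables.

*Linear combination* is performed entrywise.

*Intersection* of two combinations, defined bilinearly, multiplies their tables entrywise, since $[S\subseteq R\cap R']=[S\subseteq R][S\subseteq R']$.

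*Projection or extension* changes the set of variables. By (2) and triangularity, two combinations have the same table if and only if they have the same values

$$\sum_RM_R[R\cap R'\ne\emptyset]$$

for all closed $R'$. A projection of $R$ meets $R'$ exactly when $R$ meets the extension of $R'$. Hence equal tables remain equal under both operations. We may therefore solve the triangular system for the combination of essential sets that has the given table, project or extend each of its sets, and compute the new table. This takes $2^{O(k)}r(k)^2$ operations.

The algorithm is now as follows.

1. Root the tree at an added empty cluster. Assign each factor and constraint to one cluster that contains its variables.

2. Process the clusters from the leaves up. For every assignment to the random variables of the current cluster:

   (a) Form the table of the relation imposed by its constraints, multiplied by its factors.

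   (b) Extend the corresponding tables of its children to its state variables, and multiply them in.

   (c) Project onto the state variables shared with the parent.

   Then sum these tables over the random variables not shared with the parent.

3. Return the single entry at the root.

By induction, the table sent up from a subtree represents the weighted sum, over its eliminated random variables, of the set of boundary assignments that extend to a solution in that subtree. This uses the fact that different branches share variables only through the current cluster. At the root, the only essential set is the one-point set $A^\emptyset$, and its entry is $Z$. $\square$

Theorem 1(a) follows from Theorems 2 and 4 and equation (3), applied to a special WNU operation that preserves $\Gamma$.

## 6 LOWER BOUNDS

**Lemma 4** *Suppose that fragments without random variables define relations $R_1,\dots,R_r$ on the boundary, and that the matrix $[R_i\cap R_j\ne\emptyset]$ is nonsingular. Then every linear scheme has length at least $r$, and every scheme uses at least $2^r$ different messages.*

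Proof: A linear scheme factors this matrix through its message space, which gives the first claim.

For $T\subseteq\{1,\dots,r\}$, let the fragment $\Phi_T$ choose an index $i$ uniformly. If $i\in T$, it switches on the definition of $R_i$. Otherwise, it switches on two contradictory singletons. Combining $\Phi_T$ with the fragment for $R_j$ gives the value

$$\frac1r\sum_{i\in T}[R_i\cap R_j\ne\emptyset].$$

By nonsingularity, these values determine $T$. So the fragments $\Phi_T$ have distinct messages. $\square$

The random index can be encoded by the Markov chain of bits $[\text{index}\ge i]$. Each definition is then guarded by two consecutive bits. If all clusters of the definitions contain the boundary, the construction increases cluster size only by a constant.

Lemmas 1 and 4 show that, when all closed relations are allowed, $r(k)$ is *exactly* the least length of a linear scheme.

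Proof of Theorem 1(b): An operation that preserves all relations of $\Gamma$ is called a polymorphism. All polymorphisms are idempotent, since $\Gamma$ contains the singletons. We use two standard facts (see [15] and the survey [22]).

- If no polymorphism is a WNU operation, there are a set $B\subseteq A$, preserved by all polymorphisms, and a surjection $h:B\to\{0,1\}$ with the following property. For each polymorphism $f$ there is an $i$ such that $h(f(b_1,\dots,b_n))=h(b_i)$ for all $b_1,\dots,b_n\in B$.
- Any relation preserved by all polymorphisms can be defined by a conjunction of $\Gamma$-constraints with auxiliary variables.

It follows that the preimage under $h$ of any Boolean relation is definable. Fix definitions for $B$ and for the preimages of clauses with at most three literals.

Given a nonempty $S\subseteq\{0,1\}^k$, write it as a conjunction of clauses. Split each long clause into a chain of three-literal clauses, using new variables. Substitute the fixed definitions, and confine the boundary to $B$. The resulting fragment defines $h^{-1}(S)$. It has a clustering in which each cluster consists of the boundary and $O(1)$ other variables.

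The sets $h^{-1}(S)$ and $h^{-1}(S')$ intersect exactly when $S$ and $S'$ do. Apply Lemma 1 to $\{0,1\}$ with no operations. Every set is then closed, and $\mu(S)=(-1)^{|S|}$. So the intersection matrix of the $2^{2^k}-1$ nonempty sets is nonsingular, and Lemma 4 completes the proof. $\square$

## 7 BKBS AND LOGIC PROGRAMS

For Horn rules, the essential sets can be described completely.

**Theorem 5** *Let $A=\{0,1\}$, with the operation $\wedge$. The essential sets are the nonempty chains in $\{0,1\}^k$. In particular, $k!\le r(k)\le(k+2)^k$.*

Proof: The function $S\mapsto\sum_{X:\langle X\rangle=S}(-1)^{|X|}$ satisfies (1), so it equals $\mu$. Let $I$ be the set of elements of $S$ that are not the meet of two other elements of $S$. A subset of $S$ generates $S$ exactly when it contains $I$. Hence $\mu(S)\ne0$ if and only if $I=S$, that is, if and only if $S$ has no incomparable pair.

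There are $k!$ maximal chains. Any chain is determined by stating, for each coordinate, the first position at which it equals 1, if there is one. This leaves at most $k+2$ choices per coordinate. $\square$

For $k=1,2,3,4$, the optimal tables have $3,11,51,299$ entries. Other tractable languages need more. For linear equations modulo 2, the closed sets are the affine subspaces. These form a geometric lattice, on which $\mu$ never vanishes [21], so $r(k)=2^{\Theta(k^2)}$.

We now apply Theorem 5 to two cyclic models.

In a BKB [1], each S-node supports one variable instantiation from others and carries a probability. Different supports of the same instantiation are mutually exclusive. An inference is an acyclic, consistent, fully supported subgraph, and its probability is the product of those of its S-nodes. Call it *complete* if it instantiates every variable.

A ground *normal program* has rules $v\leftarrow B^+,\mathrm{not}\ B^-$. A model $M$ is *stable* if all its atoms can be derived from the rules $v\leftarrow B^+$ for which $B^-\cap M=\emptyset$.

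In both cases, we consider clusterings in which the variables of each S-node or rule lie in one cluster.

**Corollary 1** *Given such a clustering with clusters of size at most $k\ge2$, the following can be computed in $k^{O(k)}N$ arithmetic operations:*

*(a) the total probability of the complete inferences that contain given evidence, in a BKB with at most $d$ states per variable;*

*(b) the total weight of the stable models of a ground normal program, where the weight of a model is a product of one factor per atom.*

Proof: Let $y$ range over assignments to the original variables. We associate with $y$ a weight, a set of definite rules, and a set $M(y)$ of required atoms.

In (a), the rules are the S-nodes whose head and tail agree with $y$, read as rules on variables, and every variable is required. The weight is the product of their probabilities, or zero if $y$ violates the evidence. By mutual exclusion, each variable has at most one rule. So $y$ corresponds to a complete inference, necessarily unique, exactly when all variables are derivable.

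In (b), $M(y)$ is the set of true atoms, and the rules are those in the definition of stability. The weight is the given one, or zero if $y$ is not a model.

In both cases the weight is a product of local factors, and ordinary clustering gives its total $Z_0$. We must subtract the weight $Z_1$ of those $y$ for which some required atom is not derivable. This happens exactly when the rules have a Boolean solution $x$ with $x_v=0$ for some $v\in M(y)$.

To make this last condition local, make the tree binary, and assign each atom to one cluster that contains it. Give each cluster $t$ a new state variable $z_t$ and the guarded Horn rule

$$\bigwedge_{t'\text{ child of }t}z_{t'}\ \wedge\bigwedge_{v\in M(y)\text{ assigned to }t}x_v\ \longrightarrow\ z_t.$$

Require $z_{\rm root}=0$. These constraints can be met exactly when some required $x_v$ is 0. Thus $Z_1$ is the value of a system whose relations are preserved by $\wedge$ and whose clusters have size at most $2k+3$. Theorems 4 and 5 apply. $\square$

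## 8 CONCLUSION

For finite languages with equality and constants, clustering extends to cyclic models with tables of size $2^{\mathrm{poly}(k)}$ exactly when the language has a weak near-unanimity polymorphism. One algorithm covers all these cases, and it attains the least possible length of linear messages for the class of relations preserved by the given operations. For Horn rules, its table entries are indexed by chains of assignments.

Our lower bounds concern exact messages, and do not limit the running time of arbitrary algorithms. It remains open whether the exponent $2|A|$ in Theorem 2 can be replaced by an absolute constant.
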